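# CANTOR SETS OF MINIMAL VALUES IN VECTOR OPTIMIZATION: POROSITY VERSUS CATEGORY

Claude

*Autonomous unpublished manuscript*

We consider the minimization of continuous mappings from a complete metric space without isolated points into $\mathbb R^n$, $n\ge2$, under uniform perturbations. The mappings are bounded from below and the order is coordinatewise; other closed convex pointed cones with interior are allowed under a finite approximation condition. Outside a $\sigma$-porous set of problems, the points of minimum and the minimal values form Cantor sets, and the latter has zero $(n-1)$-dimensional measure. In the sense of Baire category, these two sets form a typical pair consisting of a compact set and a compact antichain. In particular, the set of minimal values generically has Hausdorff dimension $0$ and packing dimension $n-1$. Nevertheless, the problems for which its Hausdorff dimension is $n-1$ do not form a $\sigma$-porous set. We determine exactly which Hausdorff measures of the set of minimal values vanish outside a $\sigma$-porous set.

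## 1. Introduction

Zaslavski [13] proved that a generic coercive continuous mapping $F:X\to\mathbb R^n$, $n\ge2$, has infinitely many minimal values, provided that $X$ has no isolated points and its bounded closed subsets are compact. The density of problems with a nonclosed set of minimal values is studied in [14]. Generic existence without compactness assumptions is treated in [15] and [16, Chapter 9]. For generic stability of weakly efficient solutions see [11], and for generic well-posedness of cone-convex problems at some efficient point see [10]. We claim no novelty for existence, compactness or stability of solutions in the sense of category. For scalar problems, the passage from category to $\sigma$-porosity was made by Deville and Revalski [4].

We strengthen the theorem of [13] in several ways. "Infinite" becomes "a Cantor set", the exceptional set becomes $\sigma$-porous, no compactness is required of $X$, and general ordering cones are admitted. We then characterize the generic Borel properties of the solution sets and find the exact threshold at which category and porosity give different answers for Hausdorff measures. To our knowledge these results are new even for $X=[0,1]$ and two criteria.

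Throughout, $n\ge2$ and $(X,\rho)$ is a nonempty complete metric space without isolated points. Open balls in any metric space are denoted by $B(\cdot,r)$. Let $C\subset\mathbb R^n$ be a closed convex cone with $C\cap(-C)=\{0\}$ and with an interior point $e$. We write $y\le z$ if $z-y\in C$. An *antichain* is a set in which no two distinct elements are comparable. Put

$$\Delta(y,z)=\min\{t\in\mathbb R: y\le z+te\},\qquad \|y\|=\max\{\Delta(y,0),\Delta(0,y)\}.\tag{1.1}$$

The function $\Delta$ is the usual scalarization of [6]. It satisfies the triangle inequality and is $1$-Lipschitz in each variable. The norm $\|\cdot\|$ has unit ball $\{y:-e\le y\le e\}$. For $C=\mathbb R^n_+$ and $e=(1,\dots,1)$ it is the Chebyshev norm.

Let $\mathcal A$ be a nonempty set of continuous mappings $X\to\mathbb R^n$ with the following properties.

**(A1)** For every $F\in\mathcal A$ and $r>0$ there is a finite set $S\subset X$ such that each $x\in X$ satisfies $F(\xi)\le F(x)+re$ for some $\xi\in S$.

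**(A2)** If $F\in\mathcal A$ and $P:X\to\mathbb R^n$ is bounded and continuous, then $F+P\in\mathcal A$.

Examples, including the space of [13], are given at the end of this section. Set
$$\|F-G\|=\sup_{x\in X}\|F(x)-G(x)\|,\qquad d(F,G)=\min\{1,\|F-G\|\}.$$
By (A2), $(\mathcal A,d)$ is complete. The metric used in [13] differs from $d$ by a factor of at most two, which affects none of our statements.

For $F\in\mathcal A$, let $v(F)$ be the set of minimal elements of $F(X)$, and let $M(F)=F^{-1}(v(F))$. For $\eta\ge0$ define the closed set

$$W_\eta(F)=\{x\in X:\Delta(F(x'),F(x))\ge-\eta\ \text{ for all }x'\in X\}.\tag{1.2}$$

Then $W_0(F)=\bigcap_{\eta>0}W_\eta(F)$ is the set of weakly efficient points, and it contains $M(F)$.

A set $E\subset\mathcal A$ is *porous* if there are $\alpha,r_0>0$ such that for all $F\in\mathcal A$ and $r\in(0,r_0]$ the set $B(F,r)\setminus E$ contains a ball of radius $\alpha r$. It is *upper porous* if for each $F\in E$ there is $\alpha>0$ such that $B(G,\alpha d(F,G))\cap E=\emptyset$ for some mappings $G\ne F$ arbitrarily close to $F$. The prefix $\sigma$ indicates a countable union. Porous sets are upper porous, and upper porous sets are nowhere dense.

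A *gauge* is a continuous nondecreasing function $h:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. The associated Hausdorff outer measure is $\mathcal H^h$, and $\mathcal H^{n-1}$ corresponds to $h(t)=t^{n-1}$. A *Cantor set* is a nonempty compact totally disconnected metric space without isolated points.

Our starting point, proved in Section 2, is a separated version of the approximate Pareto sets of [9].

**PROPOSITION 1.1.** *Let $F\in\mathcal A$ and $r>0$.*

1. *For every $x\in X$ there is $x'\in W_r(F)$ with $F(x')\le F(x)$.*
2. *There are $x_1,\dots,x_m\in X$ whose values $b_j=F(x_j)$ satisfy*

$$\Delta(b_j,b_l)>r\quad(j\ne l),\qquad F(X)\subset\bigcup_{j=1}^m(b_j-3re+C).\tag{1.3}$$

The main result is proved in Section 4.

**THEOREM 1.2.** *Let $\mathcal A$ satisfy (A1) and (A2), and let $g$ be a gauge. There is a dense $G_\delta$ set $\mathcal F\subset\mathcal A$ with $\sigma$-porous complement such that every $F\in\mathcal F$ has the following properties.*

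(i) *$M(F)=W_0(F)$ is a Cantor set, and $F$ maps it homeomorphically onto $v(F)$. For each $x\in X$ there is $x'\in M(F)$ with $F(x')\le F(x)$.*

(ii) *For each $\epsilon>0$ there is $\eta>0$ such that $W_\eta(F)$ lies in the $\epsilon$-neighborhood of $M(F)$, and such that $\rho(x,x')<\epsilon$ whenever $x\in X$, $x'\in M(F)$ and $F(x)\le F(x')+\eta e$.*

(iii) *$\mathcal H^g(M(F))=0$ and $\mathcal H^{n-1}(v(F))=0$.*

In particular, $v(F)$ has the cardinality of the continuum, and the problem is well posed uniformly at all its solutions. From now on we fix such a set $\mathcal F$.

Let $\mathcal K$ be the space of nonempty compact subsets of $X$, and let $\mathcal N$ be the space of nonempty compact antichains in $\mathbb R^n$. Both carry the Hausdorff metric $d_H$. Define
$$\Phi:\mathcal F\to\mathcal K\times\mathcal N,\qquad \Phi(F)=(M(F),v(F)).$$
The next two statements are proved in Section 5.

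**THEOREM 1.3.** *If $\mathcal P\subset\mathcal K\times\mathcal N$ is residual, then $\Phi^{-1}(\mathcal P)$ is residual in $\mathcal A$. For Borel sets $\mathcal P$ the converse also holds.*

**COROLLARY 1.4.** *Let $h$ be a gauge. For all $F$ in a residual subset of $\mathcal A$, the set $v(F)$ is $\mathcal H^h$-null and has Hausdorff dimension $0$ and packing dimension $n-1$.*

The corollary parallels Gruber's results on typical compact sets [7]. Theorem 1.3 also carries every theorem about typical compact subsets of $X$ over to $M(F)$. For example, Balka and Máthé [2, Corollary 1.2] showed that the typical compact subset of a perfect Polish space has positive finite $\mathcal H^h$-measure for some gauge $h$ depending on the set. Hence so does the generic $M(F)$ when $X$ is separable.

Our last theorem, proved in Section 6, shows that the measure $\mathcal H^{n-1}$ in Theorem 1.2(iii) is optimal.

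**THEOREM 1.5.** *Let $\mathcal A$ satisfy (A1) and (A2), let $h$ be a gauge, and put $\mathcal E_h=\{F\in\mathcal A:\mathcal H^h(v(F))>0\}$. Then $\mathcal E_h$ is of the first category. It is $\sigma$-porous if and only if*

$$\liminf_{t\to0^+}h(t)/t^{n-1}<\infty.\tag{1.4}$$

*If (1.4) fails, then $\mathcal E_h\cap\mathcal F\cap V$ is not $\sigma$-upper porous for any nonempty open set $V\subset\mathcal A$.*

Take $h(t)=t^{n-1}\log(1/t)$ near $0$. It follows that, in every nonempty open set, the problems whose minimal values form a Cantor set of Hausdorff dimension $n-1$ make up a set which is not $\sigma$-upper porous.

Conditions (A1) and (A2) hold for each of the following classes.

* All bounded continuous mappings. Here $F(X)$ is totally bounded.
* All continuous mappings such that, for each $t$, $F\ge te$ outside a bounded set, provided that bounded closed subsets of $X$ are compact. Here, for a fixed $\theta\in X$, we have $F\ge F(\theta)$ outside a compact set. For $C=\mathbb R^n_+$ this is the space of [13].
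* All continuous mappings bounded from below, provided that $C=\mathbb R^n_+$. To check (A1), round the values of $F$ down to a fine cubic lattice and apply Dickson's lemma: a subset of $\mathbb Z^n$ which is bounded from below has finitely many minimal elements, and each of its elements lies above one of them.

The absence of isolated points is necessary. Lowering $F$ far enough at an isolated point produces an open set of problems with a single minimal value.

## 2. Proof of Proposition 1.1

Since $C$ is closed and pointed, there is a linear functional $\ell$ which is positive on $C\setminus\{0\}$ and satisfies $\ell(e)=1$. We fix it for the rest of the paper.

By (A1), $\ell\circ F$ is bounded from below. In the set $\{\xi:F(\xi)\le F(x)\}$ choose a point $x'$ at which $\ell\circ F$ exceeds its infimum over this set by less than $r$. If $x'\notin W_r(F)$, then $F(\xi)\le F(x')-re$ for some $\xi$. This point belongs to the same set and satisfies $\ell(F(\xi))\le\ell(F(x'))-r$, a contradiction. The first assertion follows.

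For the second, take $S$ from (A1). For distinct $\xi,\xi'\in S$ draw an arrow $\xi\to\xi'$ if $F(\xi)\le F(\xi')+re$. By a theorem of Chvátal and Lovász [3], a finite directed graph has a set $S'$ of vertices, with no arrows between them, from which every vertex is reached in at most two steps.

We recall the inductive proof. Delete a vertex $\xi$ together with the heads of all arrows leaving it, and take such a set for the remaining graph. Keep this set if one of its elements has an arrow to $\xi$, and add $\xi$ to it otherwise.

The points of $S'$ satisfy (1.3). $\square$

## 3. Auxiliary results

It follows from (1.2) that

$$\|F-G\|\le\epsilon\quad\Longrightarrow\quad W_\eta(G)\subset W_{\eta+2\epsilon}(F).\tag{3.1}$$

Let $Z=\ker\ell$. This hyperplane is an antichain, so $\Delta(z,0)>0$ for $z\in Z\setminus\{0\}$. By compactness of its unit sphere there is $\gamma\in(0,1]$ such that

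$$\Delta(y,z)\ge\gamma\|y-z\|\quad\text{whenever }y-z\in Z.\tag{3.2}$$

Since $n\ge2$, we can fix $u\in Z$ with $\|u\|=1$.

**PROPOSITION 3.1.**

1. *There is a constant $L$ such that, for $0<t\le R$, an antichain contained in a closed ball of radius $R$ has at most $L(R/t)^{n-1}$ points at mutual distances at least $t$. It can be covered by at most $L(2R/t)^{n-1}$ sets of diameter at most $t$.*
2. *If $A$ is a finite antichain and $a\in A$, then $(A\setminus\{a\})\cup A'$ is an antichain for every antichain $A'$ in a sufficiently small neighborhood of $a$.*

*Proof.* Let $\pi(y)=y-\ell(y)e\in Z$. Then $\|\pi(y)\|\le2\|y\|$. If $|\ell(y)|\ge\|\pi(y)\|$, then $y\in C\cup(-C)$. Consequently $\|y-z\|\le2\|\pi(y)-\pi(z)\|$ for incomparable $y,z$. The first bound now follows by comparing volumes in $Z$. The second follows by taking a maximal $t/2$-separated subset.

Assertion 2 holds because incomparability is an open condition, $C$ being closed. $\square$

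The next proposition confines all approximate solutions to small neighborhoods of prescribed points. Its essential feature is that the size $\eta$ of the admissible perturbations does not depend on the size $\delta$ of these neighborhoods.

**PROPOSITION 3.2.** *Let $F\in\mathcal A$, $0<\tau\le T$ and $\sigma>0$. Suppose that distinct points $x_1,\dots,x_m\in X$ and vectors $a_1,\dots,a_m$ satisfy*

$$\tau e\le F(x_j)-a_j\le Te,\qquad \Delta(a_j,a_l)\ge\sigma\ \ (j\ne l),\qquad F(X)\subset\bigcup_j(a_j+\tau e+C).\tag{3.3}$$

*Let $\delta>0$ and $0<\eta<\tau/3$, put $\beta=13T\eta/\tau$, and assume that $3\beta<\sigma$. Then there is $G\in\mathcal A$ with $\|G-F\|\le2T$ such that, for every $H\in\mathcal A$ with $\|H-G\|\le\eta$, the sets*

$$Y_j=\{x\in W_\eta(H):\rho(x,x_j)<\delta,\ \|H(x)-a_j\|\le\beta\}$$

*are nonempty, cover $W_\eta(H)$, and satisfy*

$$x\in Y_j,\quad x'\in Y_l,\quad H(x)\le H(x')+\eta e\quad\Longrightarrow\quad j=l.\tag{3.4}$$

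*Proof.* Choose $\delta'\in(0,\delta]$ such that the balls $B_j=B(x_j,\delta')$ are disjoint and $(\tau/2)e\le F-a_j\le2Te$ on $B_j$. Put

$$G(x)=F(x)-\sum_j\max\{0,1-\rho(x,x_j)/\delta'\}\,(F(x)-a_j).$$

Then $G\in\mathcal A$, $\|G-F\|\le2T$ and $G(x_j)=a_j$.

Let $\|H-G\|\le\eta$ and $x\in W_\eta(H)$. By (3.1), $x\in W_{3\eta}(G)$. If $x$ were outside all the balls, we would have $G(x)=F(x)\ge G(x_j)+\tau e$ for some $j$. This is impossible because $\tau>3\eta$. So $x\in B_j$ for some $j$. With $q=\rho(x,x_j)/\delta'$ we have

$$(q\tau/2)e\le G(x)-G(x_j)\le2qTe.$$

The left inequality gives $q\le6\eta/\tau$. The right one then gives
$$\|H(x)-a_j\|\le12T\eta/\tau+\eta\le\beta.$$
Thus the sets $Y_j$ cover $W_\eta(H)$.

The premise of (3.4) implies $\Delta(a_j,a_l)\le2\beta+\eta<\sigma$, so $j=l$.

Finally, fix $j$. Proposition 1.1 gives $x\in W_\eta(H)$ with $H(x)\le H(x_j)\le a_j+\eta e$. If $x\in Y_l$, then $\Delta(a_l,a_j)\le\beta+\eta<\sigma$. Hence $l=j$ and $Y_j\ne\emptyset$. $\square$

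## 4. Proof of Theorem 1.2

For an integer $k\ge1$, let $\mathcal U_k$ consist of all $H\in\mathcal A$ for which there are $\eta>0$ and finitely many nonempty sets $Y_j$, with union $W_\eta(H)$, that satisfy (3.4) and the following conditions.

**(U1)** For each $j$ there is $l\ne j$ with $\operatorname{diam}(Y_j\cup Y_l)<1/k$.

**(U2)** $\sum_j g(\operatorname{diam}Y_j)<1/k$.

**(U3)** The sum of $(\operatorname{diam}H(Y_j))^{n-1}$ over those $j$ for which $H(Y_j)$ meets $B(0,k)$ is less than $1/k$.

**LEMMA 4.1.** *The complement of the interior of $\mathcal U_k$ is porous.*

*Proof.* Fix $\alpha$ such that

$$0<\alpha<\gamma/1000,\qquad 2L\,(260(k+5)\alpha)^{n-1}<1/k.\tag{4.1}$$

Let $F\in\mathcal A$ and $0<r\le1/11$. Take $x_j$ and $b_j$, $1\le j\le m$, from Proposition 1.1, and put $x_j^+=x_j$. Since $X$ has no isolated points, we can choose $x_j^-$ with
$$\rho(x_j^-,x_j)<1/(2k),\qquad \|F(x_j^-)-b_j\|\le r/4,$$
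so that all $2m$ points $x_j^\pm$ are distinct. Set

$$a_j^\pm=b_j-4re\pm(r/4)u.$$

Then $(7r/2)e\le F(x_j^\pm)-a_j^\pm\le(9r/2)e$ and $b_j-3re\ge a_j^\pm+(3r/4)e$. By (1.3) and (3.2), the $2m$ points and vectors satisfy (3.3) with
$$\tau=r/2,\qquad T=5r,\qquad \sigma=\gamma r/2.$$
Take $\eta=\alpha r$, so that $\beta=130\alpha r$ and $3\beta<\sigma$. Choose $\delta\in(0,1/(4k))$ with $2m\,g(2\delta)<1/k$.

Let $G$ be given by Proposition 3.2, let $\|H-G\|\le\alpha r$, and let $Y_j^\pm$ be the resulting sets. They satisfy (3.4) and (U2). They also satisfy (U1), since $\operatorname{diam}(Y_j^+\cup Y_j^-)<1/k$.

If $H(Y_j^+)$ or $H(Y_j^-)$ meets $B(0,k)$, then $\|b_j\|\le k+5$. By (1.3) and Proposition 3.1, this happens for at most $L((k+5)/r)^{n-1}$ indices $j$. Since $\operatorname{diam}H(Y_j^\pm)\le260\alpha r$, condition (U3) follows from (4.1).

Thus $B(G,\alpha r)\subset B(F,11r)\cap\mathcal U_k$, where $\alpha$ is independent of $F$ and $r$. $\square$

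*Proof of Theorem 1.2.* Put $\mathcal F=\bigcap_k\operatorname{int}\mathcal U_k$. By Lemma 4.1 and Baire's theorem, this is a dense $G_\delta$ set with $\sigma$-porous complement. Let $F\in\mathcal F$, and let $\eta_k$ and $Y_j^k$ witness that $F\in\mathcal U_k$. For fixed $k$, the sets $Y_j^k$ are disjoint by (3.4) and have diameters less than $1/k$.

*Compactness and domination.* Consider any sequence $\xi_p\in W_{1/p}(F)$. For each $k$, all but finitely many of its terms lie in $\bigcup_jY_j^k$. The sequence is therefore totally bounded. It has a convergent subsequence, whose limit belongs to $W_0(F)$.

This shows that $W_0(F)$ is compact and that each of its neighborhoods contains some $W_\eta(F)$ with $\eta>0$. Given $x\in X$, Proposition 1.1 allows us to choose the sequence with $F(\xi_p)\le F(x)$. Passing to the limit, we obtain $x'\in W_0(F)$ with $F(x')\le F(x)$.

*Well-posedness.* Let $x'\in W_0(F)$ and $F(x)\le F(x')+\eta_ke$. For every $\xi\in X$,

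$$\Delta(F(\xi),F(x))\ge\Delta(F(\xi),F(x'))-\Delta(F(x),F(x'))\ge-\eta_k.$$

So $x\in W_{\eta_k}(F)$. By (3.4), $x$ and $x'$ lie in the same set $Y_j^k$, whence $\rho(x,x')<1/k$.

In particular, $F(x)\le F(x')$ forces $x=x'$. Therefore $W_0(F)=M(F)$, and $F$ is injective on this compact set, hence a homeomorphism onto $v(F)$. We have also proved (ii).

*The Cantor property.* By domination and (3.4), each $Y_j^k$ meets $M(F)$. Condition (U1) then shows that $M(F)$ has no isolated points. By (3.4), values of $F$ on two different sets $Y_j^k$, $Y_l^k$ are more than $\eta_k$ apart. Thus the sets $Y_j^k\cap M(F)$ partition $M(F)$ into relatively open sets of diameter less than $1/k$. Hence $M(F)$ is totally disconnected, and (i) holds.

Finally, the compact set $v(F)$ lies in $B(0,k)$ for all large $k$. So (iii) follows from (U2) and (U3). $\square$

## 5. Proofs of Theorem 1.3 and Corollary 1.4

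Transferring category along a continuous map is a standard device; see, for example, [1]. Here we check that it applies to $\Phi$.

**LEMMA 5.1.** *The map $\Phi$ is continuous. Moreover, if $F\in\mathcal A$, distinct points $x_j$ and vectors $a_j$ satisfy (3.3), then the pair $(\{x_1,\dots,x_m\},\{a_1,\dots,a_m\})$ lies in the closure of $\Phi(\{H\in\mathcal F:\|H-F\|<3T\})$.*

*Proof.* Let $F\in\mathcal F$ and $\epsilon>0$, and take $\eta$ from Theorem 1.2(ii). Let $G\in\mathcal F$ satisfy $\|G-F\|\le\eta/2$. Then $M(G)\subset W_\eta(F)$ lies in the $\epsilon$-neighborhood of $M(F)$.

Conversely, for $x'\in M(F)$ choose $x\in M(G)$ with $G(x)\le G(x')$. Then $F(x)\le F(x')+\eta e$, so $\rho(x,x')<\epsilon$. Hence $M$ is continuous on $\mathcal F$. So is $v$, because $S\mapsto F(S)$ is continuous on $\mathcal K$ and $d_H(v(G),F(M(G)))\le\|G-F\|$.

For the second assertion, apply Proposition 3.2 with arbitrarily small $\delta$ and $\eta$, and choose $H\in\mathcal F$ with $\|H-G\|\le\eta$. Then $\|H-F\|<3T$. The sets $Y_j$ cover $M(H)$, and each meets $M(H)$ by Theorem 1.2(i) and (3.4). Thus
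$$d_H(M(H),\{x_1,\dots,x_m\})\le\delta,\qquad d_H(v(H),\{a_1,\dots,a_m\})\le\beta.\qquad\square$$

*Proof of Theorem 1.3.* Pairs of finite sets are dense in $\mathcal K\times\mathcal N$. We may enlarge either member of such a pair by a point arbitrarily close to any of its points. For the first member this holds because $X$ has no isolated points. For the second, use Proposition 3.1 with $A'=\{a,a+tu\}$ and small $t>0$.

We first show that $\Phi(V\cap\mathcal F)$ is somewhere dense for every nonempty open $V\subset\mathcal A$. Choose $F\in\mathcal A$ and $r>0$ with $\{H\in\mathcal A:\|H-F\|<15r\}\subset V$. Take $x_j,b_j$ as in (1.3), and put $a_j=b_j-4re$. Choose $\delta>0$ such that the balls $B(x_j,\delta)$ are disjoint and $\|F-b_j\|<r/4$ on $B(x_j,\delta)$. Consider the nonempty open set

$$O=\{(S,A)\in\mathcal K\times\mathcal N: d_H(S,\{x_1,\dots,x_m\})<\delta,\ d_H(A,\{a_1,\dots,a_m\})<r/4\}.$$

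By the preceding paragraph, the pairs of finite sets with
$$\operatorname{Card}(S\cap B(x_j,\delta))=\operatorname{Card}(A\cap B(a_j,r/4))\quad\text{for every }j$$
are dense in $O$. For such a pair, match these two nonempty sets bijectively for each $j$. The matched points and vectors satisfy (3.3) with $\tau=r/2$, $T=5r$ and some $\sigma>0$. By Lemma 5.1, $O$ lies in the closure of $\Phi(V\cap\mathcal F)$.

Now let $D\subset\mathcal K\times\mathcal N$ be closed and nowhere dense. Every nonempty open $V$ contains some $H\in\mathcal F$ with $\Phi(H)\notin D$. By continuity, a neighborhood of $H$ misses $\Phi^{-1}(D)$. So $\Phi^{-1}(D)$ is nowhere dense. Hence preimages of first category sets are of the first category, which proves the first assertion.

Next, $\Phi(\mathcal F)$ is dense. Indeed, let $(S,A)\in\mathcal K\times\mathcal N$ be a pair of finite sets of equal cardinality. By (A1) and (A2), adding a large multiple of $e$ to any member of $\mathcal A$ gives $F\in\mathcal A$ with $F(x)\ge a+e$ for all $x\in X$ and $a\in A$. Any bijection between $S$ and $A$ then satisfies (3.3) with $\tau=1$, large $T$ and small $\sigma$, and Lemma 5.1 applies.

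If a Borel set $\mathcal P$ is not residual, the Baire property gives a nonempty open set $O'$ such that $\mathcal P\cap O'$ is of the first category. The set $\Phi^{-1}(O')$ is nonempty and relatively open in $\mathcal F$, so it is of the second category in $\mathcal A$. Its intersection with $\Phi^{-1}(\mathcal P)$ is of the first category. Thus $\Phi^{-1}(\mathcal P)$ is not residual. $\square$

*Proof of Corollary 1.4.* By Theorem 1.3, it suffices to prove the assertions for the typical $A\in\mathcal N$.

For each $k$, consider the antichains which have a finite open cover $\{U_j\}$ with $\sum_jh(\operatorname{diam}U_j)<1/k$. They form an open subset of $\mathcal N$ containing all finite antichains. So the typical $A$ is $\mathcal H^h$-null. Applying this also to a gauge equal to $1/\log(1/t)$ near $0$ gives Hausdorff dimension $0$.

Let $B\subset\mathbb R^n$ be an open ball with rational center and radius. Let $O(B,k)$ consist of those $A\in\mathcal N$ which either miss $\overline B$ or, for some $t\in(0,1/k)$, contain more than $t^{-(n-1)+1/k}$ points of $B$ at mutual distances greater than $t$. This set is open.

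It is also dense. If a finite antichain meets $\overline B$ at $a$, use Proposition 3.1 to replace $a$ by a small nearby closed $(n-1)$-dimensional disk contained in $B$ and parallel to $Z$.

If $A$ belongs to all the sets $O(B,k)$, then every nonempty relatively open subset of $A$ has upper box dimension at least $n-1$. Equality holds by Proposition 3.1. A compact set whose nonempty relatively open subsets all have the same upper box dimension has that number as its packing dimension [5, Corollary 3.9]. $\square$

## 6. Proof of Theorem 1.5

The main task is the case in which (1.4) fails. Until the end of the proof of Lemma 6.2, assume that $h(t)/t^{n-1}\to\infty$ as $t\to0^+$. For $t>0$ and $\lambda\in[0,1]$ put

$$w(t)=\max\Big\{2,\inf_{0<s\le t}\frac{h(s)}{s^{n-1}}\Big\},\qquad h_\lambda(t)=t^{n-1}w(t)^\lambda.$$

The function $w$ is continuous and nonincreasing, and it tends to $\infty$ at $0$. For small $t$ we have $h_1(t)\le h(t)$.

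We replace Hausdorff measure by a quantity which behaves well under perturbations. A *net* for $F\in\mathcal A$ is a finite family of pairs $(z_p,t_p)\in X\times(0,\infty)$ such that each $x\in X$ satisfies $F(z_p)\le F(x)+t_pe$ for some $p$. Nets exist by (A1). Set

$$c_\lambda(F)=\inf\Big\{\sum_ph_\lambda(t_p):\ (z_p,t_p)_p\text{ is a net for }F\Big\}.$$

This is nondecreasing in $\lambda$. It is upper semicontinuous in $F$, because a net $(z_p,t_p)_p$ for $F$ gives a net $(z_p,t_p+2\epsilon)_p$ for $G$ whenever $\|G-F\|\le\epsilon$.

**LEMMA 6.1.** *To every $G\in\mathcal A$ and $s>0$ one can assign $H_{G,s}\in\mathcal A$ with the following properties.*

1. *$\|H_{G,s}-G\|\le5s$ and $c_0(H_{G,s})>0$.*
2. *For $0\le\lambda<\mu\le1$ and $N\ge1$ there is $s_0>0$ such that, for all $s\in(0,s_0]$ and $F,G\in\mathcal A$,*

$$\|F-H_{G,s}\|\le Ns\quad\Longrightarrow\quad c_\mu(H_{G,s})\ge c_\lambda(F).$$

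*Proof.* Apply Proposition 1.1 to $G$ with $r=s$, obtaining points $x_j$ and values $b_j$. Define the $(n-1)$-dimensional disks

$$\Pi_j=b_j-4se+\{z\in Z:\|z\|\le s/8\},\qquad \Pi=\bigcup_j\Pi_j.$$

Choose $\delta>0$ such that the balls $B(x_j,\delta)$ are disjoint and $\|G-b_j\|\le s/8$ on $B(x_j,\delta)$.

Since $X$ is complete and has no isolated points, $B(x_j,\delta/2)$ contains a Cantor set $\Gamma_j$. Every nonempty compact metric space is a continuous image of a Cantor set [8, Theorem 4.18], so $\Gamma_j$ can be mapped continuously onto $\Pi_j$. By Tietze's theorem, followed by a retraction onto $\Pi_j$, this map extends to a continuous map $P_j:X\to\Pi_j$.

Take continuous functions $\varphi_j:X\to[0,1]$ equal to $1$ on $B(x_j,\delta/2)$ and to $0$ outside $B(x_j,\delta)$. Put

$$H=H_{G,s}=G+\sum_j\varphi_j(P_j-G).$$

On $B(x_j,\delta)$ we have $0\le G-P_j\le5se$, and hence $P_j\le H\le G$. Outside these balls $H=G$. Thus $H\in\mathcal A$ and $\|H-G\|\le5s$. Using (1.3) outside the balls, we obtain

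$$\Pi\subset H(X)\subset\Pi+C,\qquad H(x_j)\in\Pi_j.\tag{6.1}$$

Let $(z_p,t_p)_p$ be a net for $H$. By (6.1), the sets
$$D_p=\{y\in\Pi:H(z_p)\le y+t_pe\}$$
cover $\Pi$. Also by (6.1), for each $p$ we can choose an index $j(p)$ and a point $y_p\in\Pi_{j(p)}$ with $y_p\le H(z_p)$. Call $p$ *short* if $t_p<s/2$, and *long* otherwise.

Suppose that $p$ is short and $y\in D_p\cap\Pi_l$. Then $\Delta(y_p,y)\le t_p$, so $\Delta(b_{j(p)},b_l)\le t_p+s/4<s$. By (1.3), $l=j(p)$. By (3.2), $\|y-y_p\|\le t_p/\gamma$.

Let $J$ be the set of indices $j$ for which $\Pi_j$ meets no $D_p$ with $p$ long. Comparing volumes in the hyperplane containing $\Pi_j$ gives

$$\sum_{p\text{ short},\ j(p)=j}t_p^{n-1}\ge\kappa s^{n-1}\quad(j\in J),\qquad\text{where }\kappa=(\gamma/8)^{n-1}.\tag{6.2}$$

A long index satisfies $t_p^{n-1}\ge\kappa s^{n-1}$ by itself. If there is no long index, (6.2) applies to every $j$. Hence $c_0(H)\ge\kappa s^{n-1}$, which proves assertion 1.

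Now let $\|F-H\|\le Ns$ and put $K=2N+1$. We claim that the pairs

$$(z_p,t_p+Ks)\quad(p\text{ long}),\qquad (x_j,Ks)\quad(j\in J)\tag{6.3}$$

form a net for $F$. Given $x\in X$, choose $j$ and $y\in\Pi_j$ with $y\le H(x)$, and recall that $\operatorname{diam}\Pi_j\le s/4$. If $j\in J$, we use $H(x_j)\le H(x)+(s/4)e$. If $j\notin J$, then $\Pi_j$ meets $D_p$ for some long $p$, and so $H(z_p)\le H(x)+(t_p+s/4)e$. Replacing $H$ by $F$ adds at most $2Nse$ to the right-hand sides. The claim follows.

Choose $s_0$, independently of $F$ and $G$, so that for $0<s\le s_0$,

$$K^{n-1}\le\kappa w(s)^{\mu-\lambda},\qquad (1+K\sqrt s)^{n-1}\le2^{\mu-\lambda},\qquad(1+2K)^{n-1}\le w(\sqrt s)^{\mu-\lambda}.\tag{6.4}$$

For $j\in J$, the first inequality, (6.2) and the monotonicity of $w$ give

$$h_\lambda(Ks)\le\kappa s^{n-1}w(s)^\mu\le\sum_{p\text{ short},\ j(p)=j}h_\mu(t_p).$$

For $t\ge s/2$ we have

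$$h_\lambda(t+Ks)\le(1+Ks/t)^{n-1}w(t)^{\lambda-\mu}h_\mu(t)\le h_\mu(t).$$

Here the last step uses the second inequality of (6.4) if $t\ge\sqrt s$, and the third if $t<\sqrt s$. Summing over the net (6.3) yields $c_\lambda(F)\le\sum_ph_\mu(t_p)$. Taking the infimum over all nets for $H$ proves assertion 2. $\square$

The next argument adapts the proof of Foran's lemma, for which see [12], to a monotone family of closed sets.

**LEMMA 6.2.** *For every nonempty open $V\subset\mathcal A$, the set $\{F\in V:c_1(F)>0\}$ is not $\sigma$-upper porous.*

*Proof.* By Lemma 6.1 there is $F_0\in V$ with $c:=c_0(F_0)>0$. The sets
$$Q_\lambda=\{F\in\mathcal A:c_\lambda(F)\ge c\}$$
are closed and increase with $\lambda$. Let $E_1,E_2,\dots$ be upper porous sets. It suffices to find a point of $V\cap Q_1$ outside their union.

Start with $V_0=V$, $\lambda_0=0$ and $\mu_0=1$. For $k\ge1$ we construct open sets $V_k$ and numbers $\lambda_{k-1}\le\lambda_k<\mu_k\le\mu_{k-1}$ such that

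$$\overline{V_k}\subset V_{k-1},\qquad\operatorname{diam}V_k\le1/k,\qquad V_k\cap Q_{\lambda_k}\ne\emptyset,\qquad V_k\cap Q_{\mu_k}\cap E_k=\emptyset.\tag{6.5}$$

At step $k$, choose $\lambda_{k-1}<\nu<\nu'<\mu_{k-1}$. If $V_{k-1}\cap Q_\nu\cap E_k=\emptyset$, put $(\lambda_k,\mu_k)=(\lambda_{k-1},\nu)$ and let $V_k$ be a small ball about a point of $V_{k-1}\cap Q_{\lambda_{k-1}}$.

Otherwise take $F\in V_{k-1}\cap Q_\nu\cap E_k$. By upper porosity, there is $\alpha\in(0,1)$ for which we can find mappings $G$, with $r=\|G-F\|>0$ arbitrarily small, such that $B(G,\alpha r)\cap E_k=\emptyset$. Put $s=\alpha r/6$ and $H=H_{G,s}$. Then
$$H\in B(G,\alpha r),\qquad \|H-F\|\le2r=(12/\alpha)s.$$
For sufficiently small $r$ we have $H\in V_{k-1}$, and Lemma 6.1 with $N=12/\alpha$ gives $H\in Q_{\nu'}$. Put $(\lambda_k,\mu_k)=(\nu',\mu_{k-1})$ and let $V_k\subset B(G,\alpha r)$ be a small ball about $H$. In both cases (6.5) holds.

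Choose $F_k\in V_k\cap Q_{\lambda_k}$. By completeness, these mappings converge to some $F_*\in\bigcap_kV_k$. Since $\lambda_k\le\mu_j$ for all $j,k$, and each $Q_{\mu_j}$ is closed, we have $F_*\in Q_{\mu_j}$ for every $j$. Thus $F_*\in V\cap Q_1$, and by (6.5) it belongs to no $E_j$. $\square$

*Proof of Theorem 1.5.* The set $\mathcal E_h$ is of the first category by Corollary 1.4.

Suppose that (1.4) holds. Then there is a constant $L'$ with $h(t)\le L't^{n-1}$ for some arbitrarily small $t>0$. Let $F\in\mathcal F$ and $\epsilon>0$. By Theorem 1.2, the antichain $v(F)$ is covered by finitely many balls with radii $R_j>0$ such that $\sum_jR_j^{n-1}<\epsilon$. Choose $0<t\le\min_jR_j$ with $h(t)\le L't^{n-1}$. By Proposition 3.1, $v(F)$ has a cover by sets of diameter at most $t$ whose $h$-sum is at most
$$\sum_jL(2R_j/t)^{n-1}h(t)\le2^{n-1}LL'\epsilon.$$
Hence $\mathcal H^h(v(F))=0$. Therefore $\mathcal E_h\subset\mathcal A\setminus\mathcal F$ is $\sigma$-porous.

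Suppose that (1.4) fails. Let $F\in\mathcal F\setminus\mathcal E_h$ and $\epsilon>0$. Since $v(F)$ is compact and $\mathcal H^h$-null and $h$ is continuous, $v(F)$ is covered by finitely many balls $B(F(z_p),t_p)$ with $\sum_ph(t_p)<\epsilon$. The radii can be taken so small that $h_1(t_p)\le h(t_p)$. By Theorem 1.2(i), the pairs $(z_p,t_p)$ form a net for $F$. Hence $c_1(F)=0$.

Consequently, for every nonempty open $V\subset\mathcal A$,

$$\{F\in V:c_1(F)>0\}\subset(\mathcal E_h\cap\mathcal F\cap V)\cup(\mathcal A\setminus\mathcal F).$$

The left-hand side is not $\sigma$-upper porous by Lemma 6.2, whereas $\mathcal A\setminus\mathcal F$ is. Thus $\mathcal E_h\cap\mathcal F\cap V$ is not $\sigma$-upper porous. In particular, $\mathcal E_h$ is not $\sigma$-porous. $\square$
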